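# Data-Driven Sensor Selection under Gaussian Noise with Input Energy Logarithmic in the System Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much excitation is needed to choose, from noisy input-output data, the sensors of an unknown linear system with the largest discounted $\mathcal H_2$ norms. The data come from independent trials with Gaussian noise. We assume a bound $\sigma^2$ on the noise variance, a bound $\mu$ on the average squared norm of the best sensors, and a time $L$ after which the discounted impulse response is negligible. For $m$ inputs and $p$ candidate sensors, we design an adaptive experiment that reads one sensor at a time and loses at most $\epsilon\mu$ per selected sensor. At fixed confidence, its expected input energy is $O(pm\sigma^2\epsilon^{-2}\mu^{-1}\log L\log p)$, whatever the system order. It needs neither an observable sensor set nor the noise spectrum. For selecting a single sensor, the factor $\log p$ can be dropped. We prove that the resulting rate is optimal among experiments that read one sensor per trial, provided that $L$ exceeds a fixed power of $pm/\epsilon$ and lies within the discount horizon. For fixed $p$ and $\epsilon$, the hard systems have only $O(\log^3L)$ states. By comparison, on delay lines of order $n$, identification needs energy linear in $n$, and selection with a predetermined deterministic input needs energy of order at least $\sqrt n$. Upper bounds are also given for finite-horizon and volumetric measures.

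## 1 Introduction

A cyber-physical system (CPS) can rarely operate every sensor that it could be fitted with. A common way to choose among them is to rank them by an observability Gramian or an $\mathcal H_2$ norm [1, 2]. These quantities depend on a model, which may be unavailable or outdated.

Fotiadis and Vamvoudakis [3] showed that the $\mathcal H_2$ ranking can be computed directly from input-output data. Their analysis assumes noise-free measurements, a known observable set of sensors, and a data matrix whose rank is at least quadratic in the system order. Under noise, information has to be paid for with excitation, and two questions arise. How strongly must a system be excited in order to select its sensors? Is this any cheaper than identifying it? We show that the required energy can be bounded independently of the order, and that it can be exponentially smaller than the energy needed for identification.

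*Related Work:* Zhang, Cansever and Li [4] allow noise and do not assume a known observable set. They seek a small observable set of state coordinates, and find it by first identifying the system. The growth of the required excitation with model order is known as the cost of complexity [5, 6]. A scalar property need not be much cheaper than a model: Tu, Boczar and Recht [7] proved that estimating the $\mathcal H_\infty$ norm of a finite impulse response saves at most a logarithmic factor over identification. For squared Euclidean norms observed with uniform precision, the cost grows as the square root of the dimension [8]. Maiti, Xu and Jamieson [9] estimate the norm of a static gain vector adaptively, which is the memoryless case of our estimation problem.

Our estimators draw on precision sampling [10], sequential elimination in adaptive sensing [11, 12], inverse probability weighting [13], and randomized trace estimation [14]. Adaptive estimation of population averages is studied in [15, 16]. In particular, Lee and Valiant [15] bound the information in an adaptive experiment by a sum over the members of the population, an idea that we also use.

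*Contributions:* Under Assumptions 1 and 2 below, we give a selection procedure whose input energy depends on the dynamics only through the logarithm of the memory $L$ (Theorem 3). It allows colored noise of unknown spectrum and, with a suitable discount, unstable systems. For selecting one sensor while reading one per trial, we prove a matching lower bound (Theorem 4). This bound covers arbitrary feedback experiments and systems of very low order. Its proof uses the fact that the energy delivered to a resonator is a harmonic function of its pole.

For two sensors, white noise, fixed accuracy, and a large $L$ within the discount horizon, the results compare as follows.

| Task | Orders $n$ covered | Energy, in units of $m\sigma^2/\mu$ |
|---|---|---|
| Identification | multiples of $m$ up to $mL$ | $\Omega(n)$ |
| Selection, predetermined input that is deterministic or spectrally flat | multiples of $m$ up to $mL$ | $\Omega(\sqrt n)$ |
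| Selection, best experiment | any bound above a constant times $\log^3L$ | $\Theta(\log L)$ |

*Notation:* We write $x\lesssim y$ if $x\le\kappa y$ for an absolute constant $\kappa$, and $\kappa_0,\kappa_1,\ldots$ are positive absolute constants. The imaginary unit is $\mathrm i$, the standard basis vectors are $e_i$, convolution is $*$, and $x_+=\max\{x,0\}$. Relative entropy is denoted by $\mathrm{KL}$. Pinsker's inequality bounds total variation distance by $\sqrt{\mathrm{KL}/2}$.

## 2 Problem Formulation

### 2.1 System and Preliminaries

Consider the system

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. The matrices and the order $n$ are unknown. Row $c_j$ of $C$ is sensor $j$, and its impulse response is $h_j(t)=c_jA^tB$. Hence

$$y_j(t+1)=(h_j*u)(t)+\xi_j(t),\tag{1}$$

where $\xi_j$ collects the effects of $x(0)$, $w$ and $v$.

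An *experiment* is an almost surely finite sequence of finite *trials*. For each trial, the experimenter chooses at most $q$ sensors, applies an input, and records those sensors throughout the trial. All choices may be random and may depend on earlier measurements, including those of the current trial. The *energy* of the experiment is $\sum_t\|u(t)\|^2$, summed over all trials.

### 2.2 Observability Indices

Fix a discount factor $a\in(0,1]$, and let $H=1/(1-a^2)\in(1,\infty]$ be its horizon. The infinite-horizon index of [3] is

$$J(\gamma)=\sum_{j\in\gamma}J_j,\qquad J_j=\operatorname{tr}M_j,\qquad M_j=\sum_{t\ge0}a^{2t}h_j(t)^{\mathrm T}h_j(t).$$

We call $J_j$ the *score* of sensor $j$. The volumetric index is $\log\det\sum_{j\in\gamma}M_j$, and the finite-horizon score is $\sum_{t<T}\|h_j(t)\|^2$.

### 2.3 Data-Driven Sensor Selection

Let $J^\star$ be the maximum of $J(\gamma)$ over sets of $p'$ sensors.

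**Problem 1.** Given $\epsilon,\delta\in(0,1)$ and $\mu>0$ with $J^\star\le p'\mu$, return a set $\gamma$ of $p'$ sensors such that $J(\gamma)\ge J^\star-\epsilon p'\mu$ with probability at least $1-\delta$.

If $\mu$ is within a constant factor of $J^\star/p'$, this is a relative error of order $\epsilon$. We make two assumptions.

**Assumption 1 (memory).** A number $L=2^K$, with integer $K\ge1$, is known such that, for every $j$,

$$\sum_{t\ge L}a^t\|h_j(t)\|\le\eta\sqrt\mu,\qquad \eta=\kappa_0\Big(\frac{\epsilon\delta}{pmL}\Big)^3,$$

where $\kappa_0$ is a sufficiently small absolute constant.

**Assumption 2 (noise).** In each trial, $(x(0),w,v)$ is drawn afresh from the same unknown zero-mean Gaussian law. A number $\sigma>0$ is known such that, for every $j$,

$$\sum_{t<2L}a^{2t}\,\mathbb E\xi_j(t)^2\le\sigma^2\sum_{t<2L}a^{2t}.$$

**Remark 1.** If $a^t\|h_j(t)\|$ decays with time constant $\tau$, then $L$ can be taken as $\tau$ times a logarithmic factor. Thus $A$ may be unstable, as long as $aA$ is stable. The noise may be correlated in time and across sensors. Neither controllability nor observability is assumed.

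## 3 Data-Driven Estimation of the Cost Function for a Fixed Sensor

In this section we fix a sensor $j$ and an input direction $d\in\mathbb R^m$, and estimate $F=d^{\mathrm T}M_jd$. We suppose throughout that Assumption 2 holds and that $h_j(t)=0$ for $t\ge L$. The latter is relaxed to Assumption 1 in Section 4.

### 3.1 Expressing the Frequency Response with Input-Output Data

For a sequence $f$, write $\hat f(\omega)=\sum_{t<2L}a^te^{-\mathrm i\omega t}f(t)$. For $l=0,\ldots,L-1$, put $\omega_l=2\pi l/L$ and $\theta_l=\hat h_j(\omega_l)d$. By Parseval's identity,

$$F=\frac1L\sum_l|\theta_l|^2.\tag{2}$$

The following lemma measures any subset of the $\theta_l$ at a price proportional to its size.

**Lemma 1.** For every $I\subseteq\{0,\ldots,L-1\}$ and $s>0$ there is an experiment $\mathrm{Probe}(I,s)$, of energy at most $22\|d\|^2\sigma^2|I|/s$, that returns

$$Z_l=\theta_l+\sqrt s\,\zeta_l,\qquad l\in I.\tag{3}$$

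The vector $\zeta\in\mathbb C^L$ is independent of the past, and its law does not depend on $I$, $s$ or $d$. Each $\zeta_l$ is a zero-mean circular Gaussian variable of variance $\nu_l\ge1$, and $L^{-1}\sum_l\nu_l\le2$.

*Proof.* Let $N$ be the largest power of two not exceeding $\min\{L,H\}$. Then $a^{2(N-1)}\ge1/e$ and $\sum_{t<2L}a^{2t}\le2N$. Put $g^2=8N\sigma^2/s$. For each residue class $\mathcal C$ modulo $L/N$, consider the input

$$u(t)=\frac gN\,a^{-t}\sum_{l\in I\cap\mathcal C}e^{\mathrm i\omega_lt}\,d,\qquad 0\le t<N,$$

followed by zeros. Apply its real and imaginary parts in two trials of length $2L$. Their total energy is at most $eg^2\|d\|^2|I\cap\mathcal C|/N$. Summing over $\mathcal C$ gives the energy bound.

For $l\in I\cap\mathcal C$ we have $\hat u(\omega_l)=gd$. Combine the two records (1) into one complex signal, transform it at $\omega_l$, and divide by $g$. The result is

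$$\theta_l+g^{-1}\big(\hat\xi(\omega_l)+\mathrm i\hat\xi'(\omega_l)\big),$$

where $\xi,\xi'$ are independent copies of $\xi_j$. The error term is circular Gaussian, and it is defined for all $l\in\mathcal C$, whether or not $l\in I$. Moreover,

$$\frac1L\sum_l\mathbb E|\hat\xi(\omega_l)|^2=\sum_{t<L}\mathbb E\big(a^t\xi(t)+a^{t+L}\xi(t+L)\big)^2\le4N\sigma^2.$$

The error variances therefore average to at most $s$. Finally, add to each value an independent, computer-generated circular Gaussian variable of variance $s$. ∎

In the proofs below, we regard (3) as defining $Z_l$ for every $l$, although only the values with $l\in I$ are observed.

### 3.2 Estimation with Adaptive Inputs

Measuring every term of (2) accurately takes energy proportional to $L$, while measuring a few random terms may miss a resonance. We therefore start with a very coarse measurement of all frequencies. We then repeatedly double the precision and discard frequencies at random, favoring those that look large. Put

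$$s_k=2^{-k}L\mu,\qquad k=0,\ldots,K.$$

**Algorithm 1 (adaptive run).**

1. Draw independent uniform variables $U_l\in[0,1]$, and set $I_0=\{0,\ldots,L-1\}$.
2. For $k=0,\ldots,K$, call $\mathrm{Probe}(I_k,s_k)$ twice. Let $R_{l,k}$ be the sum of the two squared moduli at index $l$. Set $I_{k+1}=\{l\in I_k:L\mu U_l\le R_{l,k}\}$.
3. Call $\mathrm{Probe}(I_{K+1},\mu)$ twice, obtaining $Z$ and $Z'$. Set $Y_l=\operatorname{Re}(Z_l\overline{Z_l'})$.
4. Return $X=L^{-1}\sum_{l\in I_{K+1}}Y_l/\pi_l$, where $\pi_l=\min\{1,\min_kR_{l,k}/(L\mu)\}$.

The next lemma controls the weights $1/\pi_l$. It shows that a frequency is favored if either its signal or its noise is large. This is why the noise spectrum need not be known.

**Lemma 2.** For every $l$,

$$\mathbb E\max_kR_{l,k}^{-1}\le\frac{10}{|\theta_l|^2+\nu_l\mu}.$$

*Proof.* Write $f=|\theta_l|^2$ and $v_k=\nu_ls_k$. Then $R_{l,k}$ is the squared norm of a circular Gaussian vector in $\mathbb C^2$ with mean $(\theta_l,\theta_l)$ and covariance $v_kI$. The Gaussian measure of a centered ball is largest when the mean is zero [17], and in that case $\mathbb ER_{l,k}^{-1}=1/v_k$. Summing over $k$ bounds the expected maximum by $2/(\nu_l\mu)$.

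Now let $f>0$. On the ball $\|z\|^2<f/2$, the density is at most $(\pi v_k)^{-2}e^{-x_k}$, where $x_k=f/(2v_k)$. The integral of $\|z\|^{-2}$ over this ball is $\pi^2f/2$. Therefore

$$\mathbb E\max_kR_{l,k}^{-1}\le\frac2f+\frac2f\sum_kx_k^2e^{-x_k}.$$

Since $x_{k+1}=2x_k$ and $x^2e^{-x}\le\frac83\int_{x/2}^xte^{-t}dt$, the sum is at most $8/3$. This gives the bound $8/f$, and the two bounds together imply the claim. ∎

**Theorem 1.** The output of Algorithm 1 satisfies $\mathbb EX=F$ and $\mathbb EX^2\le24(F+\mu)^2$. Its expected energy is

$$\lesssim\frac{\|d\|^2\sigma^2}{\mu}\Big(K+\frac F\mu\Big).$$

*Proof.* Condition on all the vectors $\zeta$. Index $l$ belongs to $I_{K+1}$ exactly when $U_l\le\pi_l$, and these events are independent. Hence $X$ has conditional mean $\bar Y=L^{-1}\sum_lY_l$ and conditional variance

$$\frac1{L^2}\sum_lY_l^2\Big(\frac1{\pi_l}-1\Big)\le\frac\mu L\sum_lY_l^2\max_kR_{l,k}^{-1}.$$

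The two final probes are independent of each other and of the $R_{l,k}$. Thus $\mathbb EY_l=|\theta_l|^2$, which gives $\mathbb EX=F$, and $\mathbb EY_l^2\le(|\theta_l|^2+\nu_l\mu)^2$. By Lemma 2, the expected conditional variance is at most $10\mu(F+2\mu)$. The Cauchy–Schwarz inequality gives $\mathbb E\bar Y^2\le(F+2\mu)^2$. Adding these proves the second-moment bound.

The first two probes cost at most $44\|d\|^2\sigma^2/\mu$. Next,

$$\mathbb E|I_{k+1}|\le\sum_l\frac{\mathbb ER_{l,k}}{L\mu}\le\frac{2(F+2s_k)}\mu.$$

The two probes on $I_{k+1}$ use a variance parameter of at least $s_k/2$, so their expected energy is $\lesssim\|d\|^2\sigma^2\mu^{-1}(1+F/s_k)$. Sum over $k$ and use $\sum_k1/s_k\le2/\mu$. ∎

### 3.3 Estimation with Predetermined Inputs

Algorithm 1 tailors the input to one sensor. A single random input can serve many sensors at once if the noise satisfies the stronger condition

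$$\mathbb E|\hat\xi_j(\omega)|^2\le\sigma^2\sum_{t<2L}a^{2t}\qquad\text{for all }\omega,j.\tag{4}$$

This holds for stationary noise with spectral density at most $\sigma^2$. Under (4), the proof of Lemma 1 gives $\nu_l\le2$ for every $l$.

**Algorithm 2 (predetermined run).**

1. Draw independent uniform variables $U_l\in[0,1]$. Set $I_k=\{l:U_l\le2^{-k}\}$ and $\Lambda=32\ln L$.
2. For $k=0,\ldots,K$, call $\mathrm{Probe}(I_k,s_k/\Lambda)$ three times, obtaining $Z_{l,k}$, $Z'_{l,k}$ and $Z''_{l,k}$.
3. Let $k_l$ be the first $k<K$ with $|Z_{l,k}|^2\ge s_k$, or $K$ if there is none. Set $Y_l=\operatorname{Re}(Z'_{l,k_l}\overline{Z''_{l,k_l}})$.
4. Return $X=L^{-1}\sum_l2^{k_l}\mathbf 1\{l\in I_{k_l}\}Y_l$.

Since the sets $I_k$ are nested, the observed values determine whether $l\in I_{k_l}$. When it does, they also determine $k_l$ and $Y_l$.

**Theorem 2.** Under (4), the output of Algorithm 2 satisfies $\mathbb EX=F$ and $\mathbb EX^2\lesssim(F+\mu)^2$. Its expected energy is $\lesssim\|d\|^2\sigma^2K^2/\mu$.

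*Proof.* The energy bound follows from $\mathbb E|I_k|=s_k/\mu$. Put $f_l=|\theta_l|^2$, and condition on all the $Z_{l,k}$. As in Theorem 1, the conditional mean of $X$ is $F$, and its conditional second moment is at most

$$\Big(\frac1L\sum_l(f_l+s_{k_l})\Big)^2+\frac\mu L\sum_{l:\,k_l>0}\frac{(f_l+s_{k_l})^2}{s_{k_l}}.\tag{5}$$

Except with probability $KLe^{-\Lambda/8}\le L^{-2}$, we have $|Z_{l,k}-\theta_l|^2<s_k/4$ for all $l$ and all $k<K$. On that event, $s_{k_l}\le4f_l+\mu$. If also $k_l>0$, the test failed at level $k_l-1$, so $f_l\le\frac92s_{k_l}$. Then (5) is at most $(5F+\mu)^2+6\mu(5F+\mu)$.

On the exceptional event, use $\mu\le s_k\le L\mu$ and $\sum_lf_l^2\le L^2F^2$. These bound (5) by $2L^2(F+\mu)^2$, which completes the proof. ∎

## 4 Data-Driven Sensor Selection

### 4.1 Selection Algorithm

To estimate a score, we draw $d$ uniformly from $\{-1,1\}^m$ in each run. Then $\mathbb EF=J_j$ and $\mathbb EF^2\le J_j^2+2\operatorname{tr}M_j^2\le3J_j^2$. Each run is therefore unbiased for $J_j$, with second moment $\lesssim(J_j+\mu)^2$.

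By Chebyshev's inequality, an average of $O(\epsilon_1^{-2})$ runs is within $\epsilon_1(J_j+\mu)$ of $J_j$ with probability at least $3/4$. By Hoeffding's inequality, the median $\hat J_j$ of $O(\log(2/\delta_1))$ such averages satisfies

$$\mathbb P\big(|\hat J_j-J_j|>\epsilon_1(J_j+\mu)\big)\le\delta_1.\tag{6}$$

**Algorithm 3 (sensor selection).** Compute every $\hat J_j$ with $\epsilon_1=\epsilon/8$ and $\delta_1=\delta/(2p)$. Return the $p'$ sensors with the largest estimates.

**Theorem 3.** Let Assumptions 1 and 2 hold, and put $\mathcal E_0=m\sigma^2/(\epsilon^2\mu)$.

1. Using Algorithm 1 and one sensor per trial, Algorithm 3 solves Problem 1 with expected energy $\lesssim p\,\mathcal E_0\log L\,\log(2p/\delta)$.
2. If (4) holds, then using Algorithm 2 on $q$ sensors at a time, it solves Problem 1 with expected energy $\lesssim\lceil p/q\rceil\,\mathcal E_0\log^2L\,\log(2p/\delta)$. All inputs are drawn before any data are seen.
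3. If $p'=1$, Problem 1 can be solved with one sensor per trial and expected energy $\lesssim p\,\mathcal E_0\log L\,\log(2/\delta)$.

*Proof.* We first replace each $h_j$ in (1) by its truncation to $t<L$, and solve the problem with $\epsilon/2$ and $\delta/2$.

By (6), with probability at least $1-\delta/2$, the estimated index of every set of $p'$ sensors has error at most $\epsilon p'\mu/4$. The selected set then loses at most $\epsilon p'\mu/2$. Since $\sum_jJ_j\le pJ^\star/p'\le p\mu$, Theorems 1 and 2 give the energy bounds in items 1 and 2.

For item 3 we use median elimination [18]. In round $i\ge1$, apply (6) to the remaining sensors with $\epsilon_1=(3/4)^i\epsilon/24$ and $\delta_1=2^{-i}\delta/6$. Keep the better half, rounded up, and stop when one sensor remains. In a given round, the best remaining score drops by at most $4\epsilon_1\mu$ unless its own estimate fails or at least half of the estimates fail. By Markov's inequality, this exception has probability at most $3\delta_1$. The losses sum to at most $\epsilon\mu/2$, and the failure probabilities to at most $\delta/2$. The number of runs is

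$$\lesssim p\epsilon^{-2}\sum_{i\ge1}(8/9)^i\big(i+\log(2/\delta)\big)\lesssim p\epsilon^{-2}\log(2/\delta).$$

It remains to undo the truncation. Each score changes by at most $\eta^2\mu\le\epsilon\mu/2$. The inputs of Lemma 1 satisfy $\sum_ta^t\|u(t)\|\le g\|d\|\sqrt N$, so the tail of $h_j$ shifts each probe value by at most $\eta\sqrt{\mu mL}$.

Condition on all randomness except the computer-generated noise of Lemma 1, whose variance is at least $\mu/\Lambda$. Each probe value then contributes at most $\eta^2mL\Lambda$ to the relative entropy between the true and truncated experiments. There are $\lesssim pLK\epsilon^{-2}\log(2p/\delta)$ such values. By the chain rule and Pinsker's inequality, the two laws of the probe values are within total variation $\delta/(2L)$ when $\kappa_0$ is small.

This adds at most $\delta/2$ to the failure probability. A run of Algorithm 1 never uses more than a constant times $Lm\sigma^2/\mu$ energy, so the expected energy bounds change only by a constant factor. The inputs of Algorithm 2 are unaffected. ∎

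**Remark 2.** If an observable set is known, as in [3], it can be kept and the remaining places filled by rank. The result is observable, and the guarantee of items 1 and 2 holds relative to the best set containing it.

### 4.2 Computational Complexity

Each run makes $O(\log L)$ probes. A probe consists of $2L/N$ trials of length $2L$, which is two trials when $L\le H$. Each trial needs one fast Fourier transform to form the input and one per recorded sensor. No matrix is inverted, and none of these counts involves $n$.

A cap $\bar{\mathcal E}$ on the energy of a trial can also be met. Repeat the trial $r$ times with its input divided by $\sqrt r$, and divide the sum of the outputs by $\sqrt r$. This preserves both the energy and the law of the data. An experiment of energy $\mathcal E$ needs at most $\mathcal E/\bar{\mathcal E}$ additional trials.

### 4.3 Finite-Horizon and Volumetric Measures

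**Corollary 1.** Consider Problem 1 for the finite-horizon scores, with $T\ge2$. Suppose that the trials have independent, identically distributed zero-mean Gaussian noise with $\mathbb E\xi_j(t)^2\le\sigma^2$ for $t<T$. Then, for any $A$, it can be solved with one sensor per trial and expected energy $\lesssim p\,\mathcal E_0\log^3T\,\log(2p/\delta)$.

*Proof.* We replace Lemma 1 using the square-root factorization of the summation operator; see, for example, [19]. The coefficients $b_t=\binom{2t}t4^{-t}$ of $(1-z)^{-1/2}$ satisfy $b*b\equiv1$ and $\beta:=\sum_{t<T}b_t^2\le1+\ln T$. Let $L$ be the least power of two with $L\ge T$.

For each $l\in I$, apply $u(t)=gb_te^{\mathrm i\omega_lt}d$, $t<T$, in its own pair of real trials. The noise-free part of

$$g^{-1}\sum_{t<T}b_{T-1-t}e^{-\mathrm i\omega_lt}y_j(t+1)$$

is exactly $\sum_{t<T}e^{-\mathrm i\omega_lt}h_j(t)d$. With $g^2=2\sigma^2\beta/s$, the noise variances average to at most $s$ over all $l$. The energy is $2\|d\|^2\sigma^2\beta^2|I|/s$. The proof of Theorem 3(1) now applies, without truncation, at an extra factor of $\beta^2$. ∎

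**Corollary 2.** Let Assumptions 1 and 2 hold, with $J^\star\le p'\mu$. With one sensor per trial and expected energy $\lesssim pm\,\mathcal E_0\log L\,\log(2pm/\delta)$, one can compute symmetric matrices $\hat M_j$ that, with probability at least $1-\delta$, satisfy

$$\Big|\log\det\sum_{j\in\gamma}\hat M_j-\log\det\sum_{j\in\gamma}M_j\Big|\le2m\Delta_\gamma,\qquad\Delta_\gamma=\frac{m\epsilon\,(J(\gamma)+|\gamma|\mu)}{\lambda_{\min}(\sum_{j\in\gamma}M_j)},$$

simultaneously for all sets $\gamma$ with $\Delta_\gamma\le1/2$.

*Proof.* Use Theorem 1 and medians of averages for the $m^2$ fixed directions $e_i$ and $e_i\pm e_{i'}$, $i<i'$. Treat truncation as in Theorem 3. Polarization recovers every entry of $M_j$ to within $\epsilon(J_j+\mu)$, and hence $M_j$ to within $m\epsilon(J_j+\mu)$ in operator norm. Each eigenvalue of the sum then has relative error at most $\Delta_\gamma$. ∎

## 5 Limits of Data-Driven Sensor Selection

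In this section $x(0)=0$, $w=0$, and $v$ is white with covariance $\sigma^2I$. The experimenter may know this.

### 5.1 Necessity of the Logarithm

**Theorem 4.** There are absolute constants $\kappa_1,\kappa_2$ with the following property. Let $p\ge2$, $1\le q\le p$, $p'=1$, $\epsilon\le1/16$, $\delta=1/10$, and $(pm/\epsilon)^{\kappa_1}\le L\le H$. Put

$$n_0=\kappa_2\,p\,\epsilon^{-2}\log p\,\log^3L.$$

Suppose that an experiment solves Problem 1 for all stable systems of order at most $n_0$ that satisfy Assumption 1 and $J^\star\le\mu$. Then its worst-case expected energy over these systems is $\gtrsim(p/q)\,\mathcal E_0\log L$.

The hard systems consist of clusters of resonances with random signs. A cluster is difficult to detect unless the input spectrum is concentrated at the cluster's own scale, and an input cannot be concentrated at many scales cheaply. The first lemma quantifies the effect of the signs.

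**Lemma 3.** Over a bounded time interval, let $\xi(t)$ be standard normal and independent of the past. Let $g(t)\in\mathbb R^s$ and $D_1(t),\ldots,D_s(t)$ be determined before $\xi(t)$, with each $D_c$ nondecreasing from zero. Define

$$b(t)=\sum_{\tau\le t}g(\tau)\xi(\tau),\qquad\Gamma(t)=\sum_{\tau\le t}g(\tau)g(\tau)^{\mathrm T},\qquad\mathcal L(t)=\mathbb E_z\,e^{z^{\mathrm T}b(t)-z^{\mathrm T}\Gamma(t)z/2},$$

where $z$ is uniform on $\{-1,1\}^s$. If $\Gamma(t)\preceq\operatorname{diag}(D_c(t))$ at all times, then the final values satisfy

$$\mathbb E(\mathcal L-4)_+\le14\,\mathbb E\min\Big\{1,\sum_cD_c^2\Big\}.$$

*Proof.* Stop just before $\sum_cD_c^2$ first exceeds one, or at the end if it never does. This is a stopping time, since $D_c$ is known one step ahead. Mark stopped values with a prime, and let $\mathcal B$ be the event of an early stop.

The process $\mathcal L$ is a nonnegative martingale of mean one. Optional stopping and the inequality $x\le2+2(\sqrt x-1)^2$ give

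$$\mathbb E(\mathcal L-4)_+\le\mathbb E[\mathcal L'\mathbf 1_{\mathcal B}]+\mathbb E[(\mathcal L'-4)_+\mathbf 1_{\mathcal B^c}]\le2\mathbb P(\mathcal B)+2\mathbb E(\sqrt{\mathcal L'}-1)^2.$$

Also, $\mathbb E(\sqrt{\mathcal L'}-1)^2=2\mathbb E(1-\sqrt{\mathcal L'})\le-\mathbb E\ln\mathcal L'$.

Tilting the law of $z$ by $e^{z^{\mathrm T}b'}$ leaves its entries independent, with means $\tanh b_c'$. Jensen's inequality under the tilted law yields

$$\ln\mathcal L'\ge\sum_c\ln\cosh b_c'-\frac12\operatorname{tr}\Gamma'-\frac12\sum_cD_c'b_c'^2.$$

Both $b_c^2-\Gamma_{cc}$ and $b_c^4-6b_c^2\Gamma_{cc}+3\Gamma_{cc}^2$ are martingales up to the stopping time. Hence $\mathbb Eb_c'^2=\mathbb E\Gamma_{cc}'$ and, by Cauchy–Schwarz, $\mathbb Eb_c'^4\le36\,\mathbb ED_c'^2$. Since $\ln\cosh x\ge x^2/2-x^4/12$,

$$-\mathbb E\ln\mathcal L'\le\sum_c\mathbb E\Big[\frac{b_c'^4}{12}+\frac{D_c'b_c'^2}2\Big]\le6\,\mathbb E\sum_cD_c'^2.$$

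Both $\mathbb P(\mathcal B)$ and $\mathbb E\sum_cD_c'^2$ are at most $\mathbb E\min\{1,\sum_cD_c^2\}$. ∎

For the rest of this subsection, we work under the hypotheses of Theorem 4 and rescale so that $\sigma=\mu=1$. Taking $\kappa_1$ large makes $L$ exceed any absolute constant.

For $\lambda=\rho e^{\mathrm i\omega}$ with $L^{-0.9}\le1-\rho\le L^{-0.8}$ and $\omega\in[\pi/4,3\pi/4]$, define

$$\phi_\lambda(t)=\sqrt{1-\rho^2}\,\lambda^t,\qquad\psi_\lambda(t)=\beta_\lambda(1-\rho^2)^{3/2}(t+1)\operatorname{Re}\lambda^t.$$

Here $\beta_\lambda>0$ is chosen so that $\sum_ta^{2t}\psi_\lambda(t)^2=1$. We call $\psi_\lambda$ a *resonator*. It has a stable real realization of order four.

**Lemma 4.** Resonators have the following properties.

1. $\sum_{t\ge L}|\psi_\lambda(t)|\lesssim L^2e^{-L^{0.1}}$.
2. If the angles of two resonators differ by at least $\Delta$, the product of their frequency responses has modulus $\lesssim L^{-3/4}\Delta^{-2}$ at every frequency. This holds with or without the discount.
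3. If $\lambda_1,\ldots,\lambda_s$ have a common modulus $\rho$ and angles at least $1-\rho$ apart, then for every real scalar input $u$, every $z\in\mathbb R^s$ and every $t$,
$$\sum_{\tau\le t}\Big(\sum_cz_c(\psi_{\lambda_c}*u)(\tau)\Big)^2\le\kappa_3\sum_cz_c^2\sum_{\tau\le t}|(\phi_{\lambda_c}*u)(\tau)|^2.$$

*Proof.* For $t\le1/(1-\rho)$ we have $(a\rho)^{2t}\gtrsim1$, because $L\le H$. Also, $\cos^2\omega t+\cos^2\omega(t+1)\ge1/4$. Hence $\beta_\lambda\lesssim1$, and item 1 follows by summation.

At a frequency $\omega'\in[-\pi,\pi]$, the response has modulus

$$\lesssim\frac{(1-\rho)^{3/2}}{\big(1-\rho+\big||\omega'|-\omega\big|\big)^2},$$

with or without the discount. This is always $\lesssim L^{0.45}$, and it is $\lesssim L^{-1.2}\Delta^{-2}$ when $\big||\omega'|-\omega\big|\ge\Delta/2$. Item 2 follows.

For item 3, put $\tilde\phi_\lambda(t)=(1-\rho^2)\lambda^t$, so that $\psi_\lambda*u=\beta_\lambda\operatorname{Re}(\tilde\phi_\lambda*\phi_\lambda*u)$. By the separation of the angles,

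$$\sum_c\frac{(1-\rho^2)^2}{|1-\lambda_ce^{-\mathrm i\omega'}|^2}\lesssim1.$$

The row filter $[\tilde\phi_{\lambda_1}\ \cdots\ \tilde\phi_{\lambda_s}]$ therefore has $\ell_2$ gain $\lesssim1$. Since it is causal, the same bound holds on every initial time interval. ∎

We now assemble the clusters. Put $S=\lceil\kappa_4\epsilon^{-2}\ln p\rceil$ with $\kappa_4$ large, and $Q=S^3$. Divide $[\pi/4,3\pi/4]$ into $2Q$ equal intervals, and call the odd-numbered ones *bands*. Define radii by

$$1-\rho_r=L^{-0.8}K^{-3r},\qquad r=0,\ldots,\bar r,\qquad\bar r=\Big\lfloor\frac{\ln L}{30\ln K}\Big\rfloor.$$

A *location* $\chi=(\omega,r,s,\upsilon,i)$ has independent uniform entries: a frequency $\omega$ in a specified band, a scale $r\in\{0,\ldots,\bar r-1\}$, a power of two $s\in[K^2,K^3]$, a shift $\upsilon\in[0,1]$, and an input index $i$. The *cluster* at $\chi$ is the impulse response

$$\frac1{\sqrt{2Ss}}\sum_{c=1}^sz_c\,\psi_{\lambda_c}(t)\,e_i^{\mathrm T},\qquad\lambda_c=\rho_{r+1}\exp\Big(\mathrm i\omega+\mathrm i\,\frac{(c-\upsilon)(1-\rho_r)}s\Big),\tag{7}$$

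where the $z_c$ are independent uniform signs. Since $s\le K^3$, Lemma 4(3) applies to these poles. The number of pairs $(r,s)$ is $\gtrsim K$.

The next lemma is the source of the logarithm.

**Lemma 5.** Let $\Phi$ be a nonnegative harmonic function on the open unit disc. For a random location in a uniformly chosen band,

$$\mathbb E\min\Big\{1,\sum_{c=1}^s\frac{\Phi(\lambda_c)^2}{s^2}\Big\}\lesssim\frac{\Phi(0)}K.$$

*Proof.* Let $\lambda^{(r)}$ be the point at which a planar Brownian motion, started at zero, first reaches radius $\rho_r$. Then $V_r=\Phi(\lambda^{(r)})$ is a nonnegative martingale of mean $\Phi(0)$.

The angle of $\lambda^{(r)}$ is uniform, and the bands cover one eighth of the circle. Given $\lambda^{(r)}$, the angle of $\lambda^{(r+1)}$ has a Poisson kernel as its density. This density is $\gtrsim1/(1-\rho_r)$ within distance $1-\rho_r$ of the previous angle. Consequently, for fixed $r,s$ and uniform $c$, the law of $(\rho_re^{\mathrm i\omega},\lambda_c)$ is at most a constant times the law of $(\lambda^{(r)},\lambda^{(r+1)})$.

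Separate the cases $\Phi(\rho_re^{\mathrm i\omega})>K$ and $\Phi(\rho_re^{\mathrm i\omega})\le K$. For fixed $r,s$, the expectation in the lemma is

$$\lesssim\mathbb P(V_r>K)+\mathbb E\big[\mathbf 1\{V_r\le K\}\min\{s,V_{r+1}^2/s\}\big].\tag{8}$$

The first term is at most $\Phi(0)/K$. For the second, the sum of $\min\{s,V^2/s\}$ over powers of two $s\ge K^2$ is at most both $4V$ and $2V^2/K^2$. It is therefore at most $8(V-K)_++4V/K$. Furthermore,

$$(V_{r+1}-K)_+-(V_r-K)_+\ge\mathbf 1\{V_r>K\}(V_{r+1}-V_r)+\mathbf 1\{V_r\le K\}(V_{r+1}-K)_+.$$

Taking expectations and telescoping, as in Doob's upcrossing argument, gives

$$\sum_{r<\bar r}\mathbb E\big[\mathbf 1\{V_r\le K\}(V_{r+1}-K)_+\big]\le\Phi(0).$$

Since $\bar r\le K$, the second terms of (8) sum to at most $12\Phi(0)$ over all pairs $(r,s)$. Dividing by the number of pairs completes the proof. ∎

*Proof of Theorem 4.* Let $\mathcal E$ be the worst-case expected energy. We may assume $\mathcal E\le pmK/\epsilon^2$. For large $\kappa_1$, each of $Q$, $K^3$ and $100\mathcal E$ is then at most $L^{1/100}$.

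**Step 1: random systems.** Under the law $\mathbb P_0$, each sensor independently has a cluster in each band with probability $\alpha=S/Q$. Its impulse response is the sum of its clusters. Under $\mathbb P_j$, this probability is raised to $(1+8\epsilon)\alpha$ for sensor $j$ only.

The score of one cluster has mean $1/(2S)$, because the signs are independent. It is always $\lesssim1/S$, by Lemma 4(3) applied to an impulse. Poles in different bands have angles at least $\pi/(8Q)$ apart, and a sensor has at most $QK^3$ resonators. By Lemma 4(2), the terms of its score that involve two different bands total at most $L^{-1/2}$ in modulus.

Bernstein's inequality and a union bound show that, under $\mathbb P_j$, the following all hold with probability at least $0.99$:

- every sensor has at most $2S$ clusters;
- $|J_j-\frac12-4\epsilon|\le\epsilon$;
- $|J_{j'}-\frac12|\le\epsilon$ for all $j'\ne j$.

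Such a system is stable, has order at most $8pSK^3\le n_0$, and has $J^\star\le1$. It satisfies Assumption 1 by Lemma 4(1). Its only acceptable answer is $j$.

Abort the experiment just before its energy would exceed $100\mathcal E$, or after a sufficiently large fixed number of steps. It still returns $j$ with $\mathbb P_j$-probability at least $0.87$. Extend every trial by $L$ recorded steps with zero input. Below, relative entropies and densities refer to the *record*, which consists of the data and the experimenter's random choices. The $\mathbb P_0$-probabilities of the $p$ answers average to at most $1/2$, so Pinsker's inequality implies

$$\frac1p\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge\frac14.\tag{9}$$

**Step 2: separating the bands.** Fix $j$. All inner products below are taken over the trials that read sensor $j$. Let $o$ denote the noise-free output of a cluster driven by the recorded inputs, and define

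$$\mathcal L_\chi=\mathbb E_z\exp\big(\langle o,y_j\rangle-\|o\|^2/2\big).$$

Let $\mathcal L_b$ be the average of $\mathcal L_\chi$ over the locations in band $b$.

By Parseval's identity and Lemma 4(1)–(2), the inner products between outputs of clusters in different bands have total modulus

$$\lesssim(QK^3)^2L^{-3/4}Q^2\mathcal E.$$

This is at most $L^{-1/2}$, for every configuration of clusters and every record. Up to a factor $e^{\pm L^{-1/2}}$, the contribution of sensor $j$ to the likelihood is therefore $\prod_b(1-\alpha+\alpha\mathcal L_b)$. The same holds with any other band probabilities. The contributions of the other sensors and of the experimenter cancel in likelihood ratios. Hence

$$\frac{d\mathbb P_j}{d\mathbb P_0}=e^{O(L^{-1/2})}\prod_b(1+8\epsilon G_b),\qquad G_b=\frac{\alpha(\mathcal L_b-1)}{1-\alpha+\alpha\mathcal L_b}\in[-2\alpha,1].$$

Up to the same error, $1+8\epsilon G_b$ is the likelihood ratio for raising the probability of band $b$ alone. Thus $|\mathbb E_0[8\epsilon G_b]|\lesssim L^{-1/2}$. Using $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$, we obtain

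$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\lesssim QL^{-1/2}+\epsilon^2\sum_b\mathbb E_0G_b^2.\tag{10}$$

Let $\mathbb P^b$ be $\mathbb P_0$ conditioned on band $b$ of sensor $j$ being empty. On records, $\mathbb P^b\le2\mathbb P_0$ and $d\mathbb P_0/d\mathbb P^b\le2(1-\alpha+\alpha\mathcal L_b)$. If $\mathcal L_b\le16$, then $|G_b|\le30\alpha$. Otherwise $G_b^2\le G_b$ and $\mathcal L_b\le2(\mathcal L_b-8)_+$. By convexity,

$$\mathbb E_0G_b^2\lesssim\alpha^2+\alpha\,\mathbb E_{\chi\mid b}\,\mathbb E^b(\mathcal L_\chi-8)_+.\tag{11}$$

**Step 3: the energy reaching a cluster.** For each input $i$, define on the open unit disc

$$\Phi_i(\lambda)=\sum_{\text{trials reading }j}\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-|\lambda|^2}{|1-\lambda e^{-\mathrm i\omega}|^2}\Big|\sum_tu_i(t)e^{-\mathrm i\omega t}\Big|^2d\omega.$$

For each record, this is a Poisson integral, so it is nonnegative and harmonic. By Parseval's identity, it equals the sum of $\|\phi_\lambda*u_i\|^2$ over those trials. In particular, $\sum_i\Phi_i(0)=\mathcal E_j$, the energy of the trials that read sensor $j$.

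Fix $\chi$ in band $b$. Under $\mathbb P^b$, condition on all the other clusters. Replacing $y_j$ by the measurement noise in the definition of $\mathcal L_\chi$ changes it by a factor of at most two, by Step 2. The resulting quantity has the form in Lemma 3, with $g_c=(2Ss)^{-1/2}\psi_{\lambda_c}*u_i$.

By Lemma 4(3), we may take $D_c(t)$ to be $\kappa_3/(2Ss)$ times the energy of $\phi_{\lambda_c}*u_i$ accumulated so far. These quantities are determined before the next measurement, even under feedback. Lemma 3 and $\mathbb P^b\le2\mathbb P_0$ give

$$\mathbb E^b(\mathcal L_\chi-8)_+\lesssim\mathbb E_0\min\Big\{1,\sum_c\Big(\frac{\Phi_i(\lambda_c)}{Ss}\Big)^2\Big\}.$$

The law $\mathbb P_0$ does not depend on $b$ or $\chi$. We may therefore fix the record and average over both, applying Lemma 5 to $\Phi_i/S$. The result is $\lesssim\mathbb E_0\mathcal E_j/(SmK)$. Since $\alpha Q=S$ and $\alpha^2Q=1/S$, inequalities (10) and (11) yield

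$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\lesssim QL^{-1/2}+\frac1S+\frac{\epsilon^2\,\mathbb E_0\mathcal E_j}{mK}.$$

The first two terms are arbitrarily small when $\kappa_4$, and then $\kappa_1$, are large. Finally, $\sum_j\mathcal E_j\le100q\mathcal E$. Comparing with (9) gives $\mathcal E\gtrsim pmK/(q\epsilon^2)$. ∎

Theorems 3(3) and 4 together determine the optimal energy.

**Corollary 3.** Under the conditions of Theorem 4, let $q=1$. For every order bound $n\ge n_0$, and also without an order bound, the least worst-case expected energy that solves Problem 1 under Assumption 1 is

$$\Theta\Big(\frac{pm\sigma^2}{\epsilon^2\mu}\log L\Big).$$

### 5.2 Comparison with Identification and Conventional Excitation

Let $n$ be a multiple of $m$ with $n/m\le\min\{L,H\}$. Consider the delay line whose state holds the last $n/m$ inputs. Each $h_j$ is then an arbitrary vector in $\mathbb R^n$, and $\|h_j\|^2/e\le J_j\le\|h_j\|^2$.

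Let $\Sigma$ be the sum of $x(t)x(t)^{\mathrm T}$ over the experiment. If the energy is at most $\mathcal E$, the average eigenvalue of $\Sigma$ is at most $\mathcal E/m$. We call the inputs *flat* if $\|\Sigma\|\le2\mathcal E/m$ always holds. The following bounds use standard arguments [8, 20].

**Proposition 1.** Consider these delay lines, with all scores at most $\mu$.

1. If an experiment has worst-case expected energy $\mathcal E\le mn\sigma^2/(4\mu)$, every estimator of $h_1$ has worst-case expected squared discounted $\mathcal H_2$ error at least $\mu/(4e)$.
2. Let $p=2$, $p'=1$, $\epsilon\le1/3$ and $\delta=1/10$. Suppose that the inputs are predetermined, have energy at most $\mathcal E$, and are either deterministic or flat. Then solving Problem 1 requires $\mathcal E>m\sqrt n\,\sigma^2/(5\mu)$.

*Proof.* For item 1, give $h_1$ independent entries $\pm\sqrt{\mu/n}$. Flipping an entry that multiplies input $i$ changes the law of the record by relative entropy at most $2\mu/(n\sigma^2)$ times the expected energy of that input. The average over entries is at most $1/2$. By Pinsker's inequality, an estimator gets at least a quarter of the signs wrong on average. Each wrong sign costs at least $\mu/(en)$.

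For item 2, there is a fixed matrix $E$ with $n'\ge n/2$ orthonormal columns such that $\|E^{\mathrm T}\Sigma E\|\le2\mathcal E/m$. Take the eigenvectors of the smaller eigenvalues in the deterministic case, and $E=I$ in the flat case.

Give a randomly chosen sensor the response $\sqrt{\mu/n'}\,Ez$, with uniform signs $z$, and give the other sensor the zero response. Only the first is an acceptable answer. Put $G=\mu E^{\mathrm T}\Sigma E/(n'\sigma^2)$, and let $z'$ be an independent copy of $z$. Given the inputs and the chosen sensor, the $\chi^2$ divergence of the data from pure noise is at most

$$\mathbb Ee^{z^{\mathrm T}Gz'}-1\le e^{n'\|G\|^2/2}-1\le\exp\Big(\frac{4\mu^2\mathcal E^2}{nm^2\sigma^4}\Big)-1.$$

If $\mathcal E\le m\sqrt n\,\sigma^2/(5\mu)$, this is below $1/4$, so the total variation distance is below $1/4$. The success probability is then below $3/4$. ∎

At $n=mL$, with $L\le H$, these bounds grow as $L$ and $\sqrt L$. Theorem 3 covers the same systems with energy that grows as $\log L$.

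## 6 Conclusion

We showed that, given independent trials with Gaussian noise, sensors can be selected by their $\mathcal H_2$ scores with input energy independent of the system order and logarithmic in its memory. For selecting one sensor while reading one per trial, this rate is optimal in the parameter range of Theorem 4.

The saving concerns energy: the trials of Section 3 still last $2L$ steps. The constants have not been optimized, and no numerical study is reported. Open questions include the exact logarithmic factors when several sensors are read or selected, the optimal energy for orders below $n_0$, and experiments confined to a single trajectory. Enforcing observability without a known observable set is not addressed here.
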